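\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\FG}{FG}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks

\title{\LARGE\bf Non-Convex Frank--Wolfe with Forward Gradients: An Optimal Rate in High Dimension and a Cube-Root Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many forward passes, each giving one directional derivative, are needed to bring the Frank--Wolfe gap of a smooth non-convex function of $d$ variables below $\epsilon$. Rostami and Kia gave a gap bound of order $1/\log N$ after $N$ passes, and assembling full gradients takes $O(d\epsilon^{-2})$ passes. We give a bound, valid on every compact convex set, in which the Gaussian width of the set replaces the dimension. On the $\ell_1$ ball used in sparse training it reads $\tilde O(\min\{\epsilon^{-3},\sqrt d\,\epsilon^{-2}\})$. We prove that this is optimal up to logarithms for $d\ge\epsilon^{-2}$, among all randomized algorithms with exact answers. For higher accuracy, $\epsilon\le 1/d$, a second projection-free method needs only $\tilde O(d^{1/3}\epsilon^{-2})$ passes on the $\ell_1$ ball.
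\end{abstract}

\section{Introduction}
A norm constraint on the weights is a direct way to train a sparse neural network. The Frank--Wolfe (FW) algorithm enforces such a constraint through linear minimization alone \cite{pokutta}. Its gradients usually come from backpropagation, which stores the activations of every layer. Forward-mode differentiation avoids this storage, but one pass yields only one directional derivative \cite{baydin}.

\begin{defn}[Forward pass and projected forward gradient]
Let $g=\nabla f$. A \emph{forward pass} takes $\theta,u\in\real^d$ and returns $f(\theta)$ and $\ip{g(\theta)}{u}$ exactly. For a vector $p$ and an integer $\ell\ge1$, we write
$\FG(p,\ell)=\frac1\ell\sum_{i=1}^\ell\ip{p}{u_i}u_i$,
where the $u_i$ are fresh independent standard Gaussian vectors. The \emph{projected forward gradient} is $\FG(g(\theta),1)$.
\end{defn}

Rostami and Kia \cite{RK} run FW on a moving average of projected forward gradients. After $N$ passes they state an error $O(1/\sqrt N)$ for convex costs and a FW gap $O(1/\log N)$ for non-convex costs, with constants that grow with $d$. Our subject is the non-convex guarantee, which is the one relevant to network training.

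The best previous bound we know for this problem is $O(d\epsilon^{-2})$ passes for gap $\epsilon$. It follows from \cite{LJ} by spending $d$ passes on each gradient. Zeroth-order FW methods for stochastic costs also pay at least a factor $d$ \cite{sahu,BG,huang}. So does the gradient-memory method of \cite{jaguar}, which treats convex constrained and non-convex unconstrained problems. For unconstrained Euclidean stationarity from exact function values, a lower bound of order $d\epsilon^{-2}$ holds in a range of parameters \cite{XY}. Smaller dimension factors are known for sparse gradients \cite{BG} and for convex costs in $\ell_1$ geometry \cite{DGG}.

We reduce the dimension factor without convexity or sparse gradients. Table~\ref{tab} shows the results for the $\ell_1$ ball, the constraint used in \cite{RK}. The first upper bound extends to every compact convex set.

\begin{table}[h]
\centering
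\caption{Forward passes for FW gap $\epsilon$ on the $\ell_1$ ball, omitting problem constants and logarithms}\label{tab}
\begin{tabular}{ll}
\hline
Averaged forward gradients \cite{RK} & exponential in $1/\epsilon$\\
FW with assembled gradients \cite{LJ} & $d\,\epsilon^{-2}$\\
Theorem~\ref{thm:nonconvex} & $\min\{\epsilon^{-3},\ \sqrt d\,\epsilon^{-2}\}$\\
Theorem~\ref{thm:cube} & $d^{1/3}\epsilon^{-2}+d^{4/3}\epsilon^{-1}$\\
Lower bound, Theorem~\ref{thm:lower} & $\epsilon^{-3}$ when $d\ge\epsilon^{-2}$\\
\hline
\end{tabular}
\end{table}

Several tools are borrowed. The recursive estimator is that of SARAH and SPIDER \cite{sarah,spider}, combined with FW in \cite{YSC}. Gaussian smoothing of a support function comes from online learning \cite{ALST}. Our second method uses barrier scaling, as in \cite{HLY}, and random descent steps, as in \cite{NS}. The lower bound hides a path, as in \cite{vavasis,HY}, and uses the adaptive sensing argument of \cite{ACD}. Slowing progress along a chain by noise is the idea behind the stochastic lower bounds of \cite{arjevani}. Our oracle is exact, so the noise has to be built into one fixed smooth function without creating stationary points.

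\section{Objective Statement}
We consider $f^\star=\min_{\theta\in\cC}f(\theta)$, with $f$ differentiable on $\real^d$ and a starting point $\theta_1\in\cC$. Unmarked norms are Euclidean.

\begin{assump}[Constraint set]\label{a1}
The set $\cC\subset\real^d$ is compact and convex, with diameter $D>0$.
\end{assump}
\begin{assump}[Smoothness]\label{a2}
$\|g(\theta)-g(\theta')\|\le M\|\theta-\theta'\|$ for all $\theta,\theta'\in\cC$.
\end{assump}

These are the assumptions of \cite{RK}. Fix bounds $G\ge\max_{\cC}\|g\|$ and $\Delta\ge f(\theta_1)-f^\star$. The variance estimate in \cite{RK} takes $G=MD$, which is valid when $g$ vanishes somewhere in $\cC$. The goal is a point with small FW gap
\[
\cK(\theta)=\max_{s\in\cC}\ip{g(\theta)}{\theta-s}.
\]
The \emph{Gaussian width} of $\cC$ is $w=\EX\max_{s\in\cC}\ip{u}{s}$, where $u\sim\mathcal N(0,I)$. From $2w=\EX\max_{s,s'\in\cC}\ip{u}{s-s'}$ we get
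\begin{equation}\label{eq:w}
D/\sqrt{2\pi}\le w\le\sqrt d\,D/2 .
\end{equation}
For the ball $\mathcal B_R=\{\|\theta\|_1\le R\}$ we have $D=2R$ and $w\le R\sqrt{2\ln(2d)}$.

The Euclidean error of a forward gradient is of order $\sqrt d\,\|g\|$. A FW step, however, feels this error only along differences of feasible points, where it can be much smaller.

\begin{lem}[Accumulated forward-gradient noise]\label{lem:noise}
Let $Z=\sum_{i=1}^r(\ip{p_i}{u_i}u_i-p_i)$, where each $u_i\sim\mathcal N(0,I)$ is independent of $(p_1,u_1,\dots,p_{i-1},u_{i-1},p_i)$.

(a) $\EX\max_{s,s'\in\cC}\ip{Z}{s-s'}\le5w\,(\sum_i\EX\|p_i\|^2)^{1/2}$.

(b) If all $\|p_i\|\le\varrho$, then $\Pr(|Z_j|>t)\le2\exp(-t^2/(8r\varrho^2))$ for every coordinate $j$ and $0<t\le r\varrho$.
\end{lem}

All proofs are in the appendix.

\section{A Limit on All Algorithms with Forward Gradients}
With full gradients, FW needs $O(\epsilon^{-2})$ iterations in any dimension. No algorithm has such a bound in forward passes. The algorithm below may be randomized and adaptive, may query anywhere in $\real^d$, and may compute without restriction. It must output a point of $\cC$.

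\begin{thm}[Lower bound for non-convex functions]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\cC=\mathcal B_R$, $\Delta\le MR^2$, $0<\epsilon\le c\Delta$ and $d\ge(MR^2/\epsilon)^2$. Suppose an algorithm makes at most
\[
\frac{c\,M^2R^4\Delta}{\epsilon^3\ln(MR^2/\epsilon)}
\]
forward passes. Then there is an $f$ satisfying Assumption~\ref{a2}, with $\max_\cC\|g\|\le MR$ and $\max_\cC f-f^\star\le\Delta$, on which its output $\hat\theta$ satisfies $\Pr(\cK(\hat\theta)\ge3\epsilon)\ge1/2$. In particular, $\EX\cK(\hat\theta)>\epsilon$.
\end{thm}

The hard function has a valley with about $\Delta/\epsilon$ turns, and the gap is small only near its end. Each new coordinate along the valley is signalled by a gradient entry of order $\epsilon/R$. A dense vector masks this entry. Its own entries are too small to spoil the gap, but its Euclidean norm is nearly $MR$.

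\section{Variance-Reduced Frank--Wolfe Algorithm with Recursive Forward Gradients}
Algorithm~\ref{alg:1} tracks the gradient by estimating its increments. Each increment uses the same $\ell$ directions at two consecutive iterates, and so costs $2\ell$ passes. The algorithm stores $O(d)$ numbers and queries only feasible points. For $0<\epsilon\le\min\{MD^2,GD,\Delta\}$, set
\begin{equation}\label{eq:par}
\alpha=\frac{\epsilon}{2MD^2},\quad
q=\min\Big\{d,\Big\lceil\frac{200w^2G^2}{\epsilon^2}\Big\rceil\Big\},\quad
\tau=\Big\lceil\frac{\sqrt q\,D}{w}\Big\rceil,\quad
\ell=\Big\lceil\frac{50\tau w^2}{D^2}\Big\rceil .
\end{equation}

\begin{algorithm}[h]\small
\caption{Recursive forward-gradient Frank--Wolfe}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_1\in\cC$, $K$, and the parameters \eqref{eq:par}
\For{$k=1,\dots,K$}
\If{$\tau$ divides $k-1$}
\State $v_k=\FG(g(\theta_k),q)$ if $q<d$; otherwise $v_k=g(\theta_k)$, from $d$ passes
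\Else
\State $v_k=v_{k-1}+\FG(g(\theta_k)-g(\theta_{k-1}),\ell)$
\EndIf
\State Choose $s_k\in\arg\min_{s\in\cC}\ip{v_k}{s}$ and set $\theta_{k+1}=(1-\alpha)\theta_k+\alpha s_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}[Accuracy and cost of the estimator]\label{lem:est}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg:1} satisfies $\EX\max_{s,s'\in\cC}\ip{v_k-g(\theta_k)}{s-s'}\le\epsilon/2$ for every $k$. It makes $O(q+(K-1)\sqrt q\,w/D)$ forward passes.
\end{lem}

\begin{thm}[Convergence for convex functions]\label{thm:convex}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $f$ be convex, and let $K=\lceil\alpha^{-1}\ln(4\Delta/\epsilon)\rceil$. Then $\EX f(\theta_{K+1})-f^\star\le\epsilon$, and the number of forward passes is $O(q+MDw\sqrt q\,\epsilon^{-1}\ln(4\Delta/\epsilon))$.
\end{thm}

Up to a logarithm, this gives the $N^{-1/2}$ rate stated in \cite{RK}, with $w$ in place of the dimension. It is a by-product and we do not claim it is optimal. Gradient sliding \cite{LZ}, for example, is faster at high accuracy.

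\begin{thm}[Convergence for non-convex functions]\label{thm:nonconvex}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $K=\lceil8MD^2\Delta/\epsilon^2\rceil$, and draw $\hat\theta$ uniformly from $\theta_1,\dots,\theta_K$. Then $\EX\cK(\hat\theta)\le\epsilon$, and the number of forward passes is
\[
O\Big(\min\Big\{d,\frac{w^2G^2}{\epsilon^2}\Big\}+\frac{MDw\Delta}{\epsilon^2}\min\Big\{\sqrt d,\frac{wG}{\epsilon}\Big\}\Big).
\]
\end{thm}

The guarantee is for a random iterate; the proof in \cite{RK} likewise controls an average of the gaps. By \eqref{eq:w}, the bound is never worse than the known $O(dMD^2\Delta/\epsilon^2)$. The number of linear minimizations has the same order as for FW with exact gradients.

For $\cC=\mathcal B_R$ and $G=MR$, the bound is $O(M^2R^4\Delta\,\epsilon^{-3}\ln(2d))$. This matches Theorem~\ref{thm:lower} in $M$, $R$, $\Delta$ and $\epsilon$, up to the factor $\ln(2d)\ln(MR^2/\epsilon)$.

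\section{Cube-Root Dependence on the Dimension for the $\ell_1$ Constraint}
As $\epsilon\to0$, Algorithm~\ref{alg:1} pays a factor of about $\sqrt d$ on $\mathcal B_R$. We lower it by separating two cases. If a suitably scaled gradient has large Euclidean norm, a random direction gives a large decrease. If the norm is small, its largest entry is cheap to find. A barrier makes both kinds of step feasible. The resulting method is projection-free, although its steps are not FW steps.

Let $d\ge2$, $n=2d$, $\theta_1=0$ and $0<\epsilon\le\Delta$. The map $\theta(x)=R(x_j-x_{d+j})_{j\le d}$ sends the probability simplex in $\real^n$ onto $\mathcal B_R$. The function $\phi(x)=f(\theta(x))$ is $L$-smooth on the simplex, with $L=2MR^2$. For $x$ in the open simplex define
\begin{gather*}
\beta=\frac{\epsilon}{4n},\qquad
\eta=\min\Big\{\sqrt\beta,\frac{\epsilon}{4\sqrt L}\Big\},\qquad
\Phi(x)=\phi(x)-\beta\sum_j\ln(nx_j),\\
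k_j=\Big(\sqrt L+\frac{\sqrt\beta}{x_j}\Big)^{-1},\quad
\Pi=I-\frac{kk^\top}{\|k\|^2},\quad
S(x)=\operatorname{diag}(k)\Pi,\quad
a(x)=S(x)^\top\nabla\Phi(x).
\end{gather*}
Computing $\ip{a(x)}{u}$ takes one forward pass and $O(d)$ arithmetic operations.

\begin{lem}[Properties of the scaled gradient]\label{lem:scaled}
(a) If $\|a(x)\|_\infty\le\eta$, then $\cK(\theta(x))\le\epsilon$.

(b) If $\|y\|\le\sqrt\beta/2$, then $x^+=x+S(x)y$ lies in the open simplex, and
\[
\Phi(x^+)\le\Phi(x)+\ip{a(x)}{y}+\|y\|^2,\qquad
\|a(x^+)-a(x)\|\le\Big(2+\frac{3\|a(x)\|_\infty}{\sqrt\beta}\Big)\|y\|.
\]
\end{lem}

For a failure probability $\delta\in(0,1)$, Algorithm~\ref{alg:2} uses
\[
\tau=\lceil n^{1/3}\rceil,\qquad Q=\Delta/\eta^2,\qquad
\Lambda=\lceil5\ln(61nQ/\delta)\rceil,\qquad \ell=1024\,\tau\Lambda .
\]

\begin{algorithm}[h]\small
\caption{Random and greedy forward-gradient steps on the $\ell_1$ ball}\label{alg:2}
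\begin{algorithmic}[1]
\State $x=(1/n,\dots,1/n)$
\Loop
\State \emph{Probe:} compute $\ip{a(x)}{\zeta}$ for $\Lambda$ independent uniform $\zeta\in\{\pm1\}^n$
\If{one of them has $|\ip{a(x)}{\zeta}|\ge\tau\eta$}
\State $x\gets x-\frac{\tau\eta}{2n}\operatorname{sign}(\ip{a(x)}{\zeta})\,S(x)\zeta$ \Comment{random step}
\Else
\State $v\gets\FG(a(x),\tau\ell)$ \Comment{an epoch starts}
\For{$i=1,\dots,\tau$}
\State \emph{Test:} choose $j$ maximizing $|v_j|$; if $|v_j|\le3\eta/4$, \textbf{return} $\theta(x)$
\State $x^+\gets x-\frac{\eta^2}{4v_j}S(x)e_j$ \Comment{greedy step}
\State $v\gets v+\FG(a(x^+)-a(x),\ell)$, then $x\gets x^+$
\EndFor
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence of Algorithm~\ref{alg:2} for non-convex functions]\label{thm:cube}
Let Assumption~\ref{a2} hold on $\cC=\mathcal B_R$. With probability at least $1-\delta$, Algorithm~\ref{alg:2} returns a point with FW gap at most $\epsilon$ after
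\[
O\Big(\frac{d^{1/3}(MR^2+d\epsilon)\Delta}{\epsilon^2}\,\Lambda\Big)
\]
forward passes. For $\epsilon\le MR^2/d$ this is $\tilde O(d^{1/3}MR^2\Delta/\epsilon^2)$.
\end{thm}

The bound does not involve $G$. Some restriction on $\epsilon$ in the last sentence is necessary. Taking $d=\lceil(MR^2/\epsilon)^2\rceil$ in Theorem~\ref{thm:lower} shows that no bound $\tilde O(d^{\gamma}MR^2\Delta/\epsilon^2)$ with $\gamma<1/2$ holds for all $d$ and $\epsilon$.

\section{Conclusion}
On the $\ell_1$ ball in high dimension, the optimal rate for the FW gap is $N^{-1/3}$ in the number of forward passes, up to logarithms, and a variance-reduced FW algorithm attains it. At high accuracy, the full-gradient FW bound is recovered at the price of a factor $\tilde O(d^{1/3})$ instead of $d$. We have not determined the optimal complexity for $d\ll(MR^2/\epsilon)^2$, and we do not know whether the exponent $1/3$ of $d$ can be lowered. Unlike the method of \cite{RK}, our algorithms take the target accuracy and problem constants as input. We have not evaluated them numerically.

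\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(a) Let $h(z)=\max_{s,s'\in\cC}\ip{z}{s-s'}$ and $\Psi_\sigma(z)=\EX h(z+\sigma\xi)$, where $\xi\sim\mathcal N(0,I)$ and $\sigma>0$. Convexity and sublinearity give
\[
h\le\Psi_\sigma,\qquad\Psi_\sigma(0)=2w\sigma,\qquad
\Psi_{\sigma'}\le\Psi_\sigma+2w(\sigma'-\sigma)\quad(\sigma'\ge\sigma).
\]
On a line with unit direction, $h$ is convex with slopes in $[-D,D]$. Its second derivative there is a measure of mass at most $2D$. Convolving with the Gaussian density along the line shows that second derivatives of $\Psi_\sigma$ in unit directions are at most $2D/(\sigma\sqrt{2\pi})\le2w/\sigma$.

Fix $z$ and $p\ne0$, and write $u=tp/\|p\|+u^\perp$ with $u^\perp\perp p$. Then
$\ip pu u-p=(t^2-1)p+t\|p\|u^\perp$.
Given $t$, complete $u^\perp$ to a standard Gaussian vector by adding an independent component along $p$. Jensen's inequality gives
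\begin{align*}
\EX\Psi_\sigma(z+\ip pu u-p)
&\le\EX\Psi_{\sqrt{\sigma^2+t^2\|p\|^2}}\big(z+(t^2-1)p\big)\\
&\le\EX\Psi_\sigma\big(z+(t^2-1)p\big)+\frac{w\|p\|^2}{\sigma}
\le\Psi_\sigma(z)+\frac{3w\|p\|^2}{\sigma}.
\end{align*}
The last step uses $\EX(t^2-1)=0$ and $\EX(t^2-1)^2=2$. Apply this conditionally to each summand of $Z$. With $V=\sum_i\EX\|p_i\|^2$ we get $\EX h(Z)\le2w\sigma+3wV/\sigma$. The infimum over $\sigma$ is $2\sqrt6\,w\sqrt V\le5w\sqrt V$.

(b) The expression $\ip pu u_j$ is a Gaussian quadratic form whose symmetric matrix has Frobenius norm at most $\|p\|$. Diagonalize it and use $\EX e^{\lambda(\xi_1^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. Conditioning successively yields $\EX e^{\lambda Z_j}\le e^{2r\lambda^2\varrho^2}$ for $|\lambda|\varrho\le1/4$. Apply Markov's inequality with $\lambda=\pm t/(4r\varrho^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
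We work with $(x,z)\in\real^{d-1}\times\real$ and the ball $\cC_0=\{\|x\|_1+|z|\le16\}$, and rescale at the end. The letters $c,C$ denote positive absolute constants. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. Write $\chi_{[a,b]}(r)=\chi((r-a)/(b-a))$. Let $m\ge4$ and $10^5m^2\le n\le d-1$.

\emph{Step 1: a path and a clock along it.}
Take distinct $J_1,\dots,J_m\in\{1,\dots,n\}$. Start from $p_0=0$, add $e_{J_1}$, and add $e_{J_2}$. Then, for $l=3,\dots,m$, add $e_{J_l}$ and subtract $e_{J_{l-2}}$. This gives vertices $p_0,\dots,p_T$ with $T=2m-2$. Consecutive steps $v_i=p_{i+1}-p_i$ are orthogonal unit vectors, and non-consecutive vertices are at distance at least $\sqrt2$. Hence only consecutive balls among $B_i=\{\|x-p_i\|^2\le1/3\}$ meet. Their union $U$ lies in $\{\|x\|^2<6\}$. Put
\[
b_i(x)=1-\chi_{[3/10,1/3]}(\|x-p_i\|^2),\qquad b=1-\prod_i(1-b_i).
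\]
Let $y_i=\ip{v_{i-1}}{x-p_i}$ and $s_i=\ip{v_i}{x-p_i}$. Let $h_i=\chi_{[-0.4,-0.3]}(y_i)$ for $0<i<T$, with $h_0=1$ and $h_T=0$. On $B_i$ define
\[
t(x)=(1-h_i)(3i-2+y_i)+h_i(3i+s_i),
\]
omitting the term with zero coefficient when $i\in\{0,T\}$.

For $i<T$ write $x=p_i+s_iv_i+x^\perp$. On $B_i\cap B_{i+1}$ we have $\|x^\perp\|^2\le1/12<0.09$ and $y_{i+1}=s_i-1<-0.4$. So $h_i=1$ and $h_{i+1}=0$ near this set, and both formulas give $3i+s_i$. Thus $t$ is smooth near $U$. On $U$, we have $|t|\le6m$, and the gradient and Hessian of $t$ have norm at most $C$.

We claim that for $x\in U$ with $\|x\|_1\le16$, and all $A,\gamma\ge0$,
\begin{align}
\|A\nabla b+\gamma\nabla t\|_\infty&\ge c\gamma
&&\text{unless $x\in B_T$ and $y_T>0$},\label{eq:flow}\\
\|\nabla b\|_\infty&\ge c(\rho)>0&&\text{if }0<\rho\le b\le1-\rho.\label{eq:wall}
\end{align}
Let $i$ be the least index with $x\in B_i$. Then $\nabla b=a(p_i-x)+a'(p_{i+1}-x)$ with $a,a'\ge0$. The second term is absent unless $x\in B_{i+1}$. For \eqref{eq:flow} it suffices to find $e$ with $\|e\|_1\le C$, $\ip{\nabla t}{e}\ge1$ and $\ip{\nabla b}{e}\ge0$.
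\begin{itemize}
\item Suppose $i=0$, or $0<i<T$ and $y_i\ge-0.3$. Then $\nabla t=v_i$, and we take $e=v_i-20x^\perp$. We have $\ip{p_i-x}{e}=20\|x^\perp\|^2-s_i$, and $\ip{p_{i+1}-x}{e}$ is larger by $1$. Both are nonnegative if $s_i\le0$. If $s_i>0$ and $\nabla b\ne0$, the squared distances from $x$ to $p_i$ and $p_{i+1}$ both exceed $3/10$. Then $\|x^\perp\|^2\ge1/20$, and again both are nonnegative.
\item Suppose $0<i<T$ and $y_i<-0.3$. Then $x\notin B_{i+1}$, and $\nabla t=a''v_{i-1}+h_iv_i$ with $a''\ge1-h_i$. Take $e=2v_{i-1}+v_i$. Then $\ip{p_i-x}{e}=-2y_i-s_i>0.6-1/\sqrt3>0$.
\item Suppose $i=T$ and $y_T\le0$. Take $e=v_{T-1}=\nabla t$.
\end{itemize}
For \eqref{eq:wall}, some $b_j$ is at least $\rho/2$, and all are at most $1-\rho$. So $a+a'\ge c(\rho)$. Also $\nabla b=(a+a')(p-x)$ for a point $p$ on the path, and $\|p-x\|\ge\sqrt{0.3}-1/2>0$. Now use $\|p-x\|_\infty\ge\|p-x\|^2/\|p-x\|_1$.

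Let $\bar t$ be the clock obtained in the same way from the reversed path. It satisfies \eqref{eq:flow} unless $x\in B_0$ and $s_0<0$. On $B_0$ we have $t=s_0$ and $\nabla\bar t=-v_0$. On $B_i$ with $0<i<T$,
\begin{equation}\label{eq:back}
\bar t=3(T-i)-y_i\qquad\text{whenever }s_i\le0.3 .
\end{equation}

\emph{Step 2: a function whose gap is small only at the end of the path.}
Let $\vartheta=1-\chi_{[0.1,0.3]}(t)$. It vanishes on every $B_i$ with $i\ge1$, since $t>0.4$ there. Put
\[
\sigma(z)=\chi_{[1,2]}(z),\quad
\kappa(z)=2(z+8)\chi_{[-8,-7]}(z)(1-\sigma(z)),\quad
\lambda(z)=A_0\,\chi_{[0,3]}(z).
\]
Choose the constant $A_0$ so that $\lambda'\ge2\max|\kappa'|+4$ on $[1,2]$. With $\mu=c_1/m$ and $P=(\|x\|^2-6-z)_+$, define
\[
H=\kappa\vartheta+\lambda\big(1+\mu[(1-\sigma)\bar t+\sigma t]\big),\qquad
F(x,z)=z+P^2-bH,
\]
where $bH=0$ for $x\notin U$. For a sufficiently small absolute $c_1$, the factor multiplying $\lambda$ lies in $[1/2,3/2]$, so $H\ge0$. Moreover, $\partial_zH\ge3/2$ for $z\in[1,2]$. On $\cC_0$, the quantities $|F|$, $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$ are at most $C$.

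We show that
\begin{equation}\label{eq:grad}
\|\nabla F(x,z)\|_\infty\ge c\mu\qquad\text{for }(x,z)\in\cC_0,\ x\notin B_T .
\end{equation}
We may assume $|\partial_zF|\le1/4$.

(i) Let $z\le0$. Then $\partial_zF=1-2P-\kappa'b_0\vartheta$, which is at most $-1$ if $z\le-7$. So $z>-7$, $\kappa\ge2$, $\kappa'=2$ and $3/8\le P+b_0\vartheta\le5/8$. In particular $\|x\|\ge0.1$. All three terms of
\[
\ip{\nabla_xF}{x}=4P\|x\|^2+\kappa\vartheta\ip{-\nabla b_0}{x}+\kappa b_0\ip{-\nabla\vartheta}{x}
\]
are nonnegative. If $P\ge1/8$, the first is at least $c$. Otherwise $b_0$ and $\vartheta$ are both at least $1/4$, and one of them is at most $0.8$. Then one of the other two terms is at least $c$. Since $\|x\|_1\le16$, \eqref{eq:grad} follows.

(ii) Let $z>0$ and $x\notin U$. Then $P\ge3/8$, so $\ip{\nabla_xF}{x}=4P\|x\|^2\ge9$.

(iii) Let $z>0$ and $x\in U$. Then $P=0$ and $3/4\le b\,\partial_zH\le5/4$, so $b\ge c$. With $\gamma_0=b\kappa\chi_{[0.1,0.3]}'(t)$,
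\[
-\nabla_xF=H\nabla b+\big(\gamma_0+\mu b\lambda(1-\sigma)\big)\nabla\bar t+\mu b\lambda\sigma\nabla t .
\]
Suppose first that $\partial_zH\ge3/2$. Then $b\le5/6$. Also $H\ge c$, because $H\ge0$ for all $z$ and $|\partial_z^2H|\le C$. Put $X=\|H\nabla b+\gamma_0\nabla\bar t\|_\infty$. By \eqref{eq:wall}, $X\ge c-C\gamma_0$. Since $\gamma_0>0$ forces $s_0>0$, \eqref{eq:flow} for $\bar t$ gives $X\ge c\gamma_0$. So $X$ is bounded below by a constant that does not depend on the small number $c_1$. The remaining terms are $O(c_1)$, and \eqref{eq:grad} holds once $c_1$ is small enough.

Suppose next that $\partial_zH<3/2$, so that $z\notin[1,2]$. If $z>2$, the coefficient of $\nabla\bar t$ is zero and that of $\nabla t$ is at least $c\mu$. Then \eqref{eq:flow} applies. If $z<1$, the coefficient of $\nabla t$ is zero, and
$3/4\le2\vartheta+\lambda'(1+\mu\bar t)<3/2$.
Thus $\vartheta<3/4$, which excludes the exceptional set of $\bar t$. Either $\vartheta\ge1/4$ and hence $\gamma_0\ge c$, or $\lambda'\ge1/6$ and hence $\lambda\ge c$. In both cases \eqref{eq:flow} for $\bar t$ gives \eqref{eq:grad}.

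We now pass from the gradient to the gap. For $x\in B_i$, the vector $\nabla_xF$ agrees with a nonnegative multiple of $x$ outside the supports of $p_i$ and its neighbors. These supports cover at most four coordinates, on which $|x_j|\le2$. For $x\notin U$ we have $\nabla_xF=4Px$. Hence $\ip{\nabla_xF}{x}\ge-8\|\nabla F\|_\infty$ in all cases.

If $|z|\le7$, then $z\partial_zF\ge-7\|\nabla F\|_\infty$. If $z<-7$, or if $z>7$ and $P=0$, then $z\partial_zF\ge0$. If $z>7$ and $P>0$, then $\ip{\nabla F}{(x,z)}\ge4P\|x\|^2-2Pz\ge0$. The gap of $F$ on $\cC_0$ therefore satisfies
\begin{equation}\label{eq:gap}
\ip{\nabla F}{(x,z)}+16\|\nabla F\|_\infty\ge\|\nabla F\|_\infty\ge c\mu\qquad(x\notin B_T).
\end{equation}

\emph{Step 3: masking.}
For $3\le l\le m$ let $i(l)=2l-4$, so that $v_{i(l)}=e_{J_l}$. Put $\omega_l=b_{i(l)}h_{i(l)}\lambda\sigma$. This function is determined by $J_1,\dots,J_{l-1}$. For vectors $\xi_l$ supported on the first $n$ coordinates, set
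\[
\tilde F=F-\mu\sum_{l=3}^m\omega_l\ip{\xi_l}{x}.
\]
The $\omega_l$ have disjoint supports. Call the instance \emph{valid} if the $J_l$ are distinct and all $\|\xi_l\|_\infty\le c_2$, where $c_2\le1$ is a small constant. Then $\|\nabla\tilde F-\nabla F\|_\infty\le Cc_2\mu$ on $\cC_0$, and the gap changes by at most $32$ times this amount. By \eqref{eq:gap}, a valid $\tilde F$ has gap at least $c_3/m$ whenever $x\notin B_T$. On $\cC_0$ it satisfies $|\tilde F|\le C$. Its gradient has norm and Lipschitz constant at most $C\sqrt n/m$ there, because $\|\xi_l\|\le\sqrt n$ and $m\le\sqrt n$.

Let $\mathcal L(x)=\{j:x_j\ge0.3\}$ if $\|x\|^2\le6$, and $\mathcal L(x)=\emptyset$ otherwise. Then $|\mathcal L(x)|\le66$, and $x\in B_i$ implies $\operatorname{supp}p_i\subset\mathcal L(x)$. Suppose that
\begin{equation}\label{eq:nojump}
J_l\notin\mathcal L(x),\qquad\{J_k,J_{k+1}\}\not\subset\mathcal L(x)\quad\text{for all }l<k<m .
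\end{equation}
Then $x$ lies in no $B_i$ with $i>i(l)$. If $x\in B_{i(l)}$, then $s_{i(l)}=x_{J_l}<0.3$. By \eqref{eq:back}, $J_l$ then enters only through the term $h_{i(l)}x_{J_l}$ of $t$. Also $bh_{i(l)}=b_{i(l)}h_{i(l)}$ there, since $h_{i(l)}$ vanishes on the overlap with the preceding ball. Hence, near $(x,z)$,
\begin{equation}\label{eq:local}
\tilde F=F_l-\mu\,\omega_l\ip{Y_l}{x},\qquad Y_l=e_{J_l}+\xi_l .
\end{equation}
Here $F_l$ is obtained from $\tilde F$ by deleting the balls after $B_{i(l)}$, deleting the noise terms of index at least $l$, and replacing $s_{i(l)}$ by $0$. It depends only on the $J_k$ and $\xi_k$ with $k<l$. This argument does not require $(x,z)\in\cC_0$.

\emph{Step 4: the path is discovered slowly.}
Independently, draw each $J_l$ uniformly and each $\xi_l\sim\mathcal N(0,\nu^2I_n)$, where $\nu^2=c_2^2/(8\ln n)$. The instance is invalid with probability at most $m^2/n+2mn^{-3}<0.01$. Let $r=\lfloor10^{-4}\nu^2n\rfloor$, and assume $r\ge1$. Count the output as a final query, and suppose that there are at most $(m-2)r/2$ queries in all.

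Run the algorithm against a simulator that keeps a stage number $l$, initially $3$. On a query at $(x,z)$, it increments $l$ as long as $l\le m$ and $J_l\in\mathcal L(x)$. It stops if $l>m$. Otherwise it answers from the right side of \eqref{eq:local}, or answers zero if $J_1,\dots,J_{l-1}$ are not distinct.

Given the simulated history and the current $l$, the indices $J_k$ with $k>l$ are still independent and uniform. So \eqref{eq:nojump} fails at a given answered query with probability at most $m(66/n)^2$. There are at most $mn$ queries, so the probability that it ever fails is at most $66^2m^2/n<0.05$.

Call a stage \emph{short} if it ends after fewer than $r$ answered queries. Condition on the algorithm's randomness and on all data of index below $l$. Each round of stage $l$ names at most $66$ coordinates and then takes two linear measurements of $Y_l$. Continue this procedure for $r$ rounds, whether or not $J_l$ is named, padding with empty rounds if necessary. By Gram--Schmidt, we may take the nonzero measurement vectors $u_1,u_2,\dots\in\real^n$ to be orthonormal.

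Let $\mathsf P_0$ and $\mathsf P_j$ be the laws of the measurements when $Y_l=\xi_l$ and $Y_l=e_j+\xi_l$, respectively. The chain rule gives
\[
\sum_{j=1}^n\mathrm{KL}(\mathsf P_0\|\mathsf P_j)=\frac1{2\nu^2}\EX_0\sum_i\|u_i\|^2\le\frac r{\nu^2}.
\]
By Pinsker's and Jensen's inequalities, $J_l$ is named in these $r$ rounds with probability at most
\[
\frac{66r}{n}+\sqrt{\frac{r}{2\nu^2n}}\le\frac1{20}.
\]
So each stage is short with probability at most $1/20$. To complete all $m-2$ stages within the budget, at least half of them must be short. By Markov's inequality, this has probability at most $1/10$.

With probability more than $1/2$, therefore, the instance is valid, the simulator never stops, and \eqref{eq:nojump} holds at every query. On this event the simulated run is the true run on $\tilde F$, and the output has $x\notin B_T$. By averaging, there is a fixed valid instance on which the output has gap at least $c_3/m$ with probability at least $1/2$.

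\emph{Step 5: scaling.}
Let $f(\theta)=(3\epsilon m/c_3)\tilde F(16\theta/R)$. The gap $c_3/m$ becomes $3\epsilon$. For an absolute $C_4\ge2$, the range of $f$ on $\mathcal B_R$ is at most $C_4\epsilon m$, its gradient norm is at most $C_4\epsilon\sqrt n/R$, and its smoothness constant is at most $C_4\epsilon\sqrt n/R^2$. Choose
\[
n=\big\lfloor(MR^2/(C_4\epsilon))^2\big\rfloor,\qquad m=\big\lfloor\Delta/(10^3C_4\epsilon)\big\rfloor .
\]
If $\epsilon/\Delta$ is below a small absolute constant, all conditions on $m$, $n$, $r$ and $f$ hold. Moreover, $(m-2)r/2-1\ge c\,mn/\ln n$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The error $v_k-g(\theta_k)$ is a sum of the form in Lemma~\ref{lem:noise}, taken over the directions drawn since the last restart. The restart contributes at most $\epsilon^2/(200w^2)$ to $\sum_i\|p_i\|^2$. The increments contribute at most $\tau(M\alpha D)^2/\ell\le\epsilon^2/(200w^2)$. Lemma~\ref{lem:noise}(a) gives the bound $\epsilon/2$.

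The restarts cost at most $q+(K-1)q/\tau\le q+(K-1)\sqrt q\,w/D$ passes. Increments occur only if $\tau\ge2$. In that case $\tau\le2\sqrt q\,D/w$, so $\ell=O(\sqrt q\,w/D)$ by \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}]
Let $s_k^\star$ minimize $\ip{g(\theta_k)}{\cdot}$ over $\cC$. By the choice of $s_k$,
\[
\ip{g(\theta_k)}{s_k-\theta_k}\le-\cK(\theta_k)+\ip{g(\theta_k)-v_k}{s_k-s_k^\star}.
\]
Smoothness, Lemma~\ref{lem:est} and $M\alpha D^2/2=\epsilon/4$ give
\[
\EX f(\theta_{k+1})\le\EX f(\theta_k)-\alpha\EX\cK(\theta_k)+\tfrac34\alpha\epsilon .
\]
For convex $f$ we have $\cK\ge f-f^\star$, so $\EX f(\theta_{K+1})-f^\star\le(1-\alpha)^K\Delta+\frac34\epsilon\le\epsilon$. For general $f$, summing over $k$ gives $\EX\cK(\hat\theta)\le\Delta/(\alpha K)+\frac34\epsilon\le\epsilon$. The pass counts follow from Lemma~\ref{lem:est}, since $\epsilon\le GD$ and \eqref{eq:w} give $q=O(\min\{d,w^2G^2/\epsilon^2\})$.
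\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaled}]
Write $a=a(x)$. For some scalar $\lambda$ we have $a=\operatorname{diag}(k)(\nabla\Phi(x)-\lambda\mathbf1)$, and $\ip ka=0$.

(a) The number $\partial_j\phi-\lambda=\beta/x_j+a_j(\sqrt L+\sqrt\beta/x_j)$ lies between $-\eta\sqrt L$ and $2\beta/x_j+\eta\sqrt L$, because $|a_j|\le\eta\le\sqrt\beta$. Hence
\[
\cK(\theta(x))=\ip{\nabla\phi}{x}-\min_j\partial_j\phi\le2n\beta+2\eta\sqrt L\le\epsilon .
\]

(b) Let $h=S(x)y$ and $r_j=h_j/x_j$. Then $\sum_jh_j=k^\top\Pi y=0$ and $L\|h\|^2+\beta\|r\|^2\le\|y\|^2$. So $|r_j|\le1/2$, and $x^+$ lies in the open simplex. Smoothness and the inequality $-\ln(1+r_j)\le-r_j+r_j^2$ give the bound on $\Phi(x^+)$.

Mark quantities at $x^+$ by a superscript $+$. The ratio $k_j^+/k_j$ lies between $1$ and $1+r_j$. Put $\tilde a=\operatorname{diag}(k^+)(\nabla\Phi(x^+)-\lambda\mathbf1)$, so that $a^+=\Pi^+\tilde a$. Using $k_j^+\le\min\{1/\sqrt L,\,x_j^+/\sqrt\beta\}$,
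\[
\|\tilde a-a\|\le\sqrt L\|h\|+\sqrt\beta\|r\|+\|a\|_\infty\|r\|.
\]
Since $\ip ka=0$ and $\|k^+\|\ge\|k\|/2$,
\[
\|(I-\Pi^+)a\|=\frac{|\ip{k^+-k}{a}|}{\|k^+\|}\le\frac{\|a\|_\infty\|k\|\|r\|}{\|k^+\|}\le2\|a\|_\infty\|r\|.
\]
Finally, $a^+-a=\Pi^+(\tilde a-a)-(I-\Pi^+)a$. Adding the two estimates proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
We have $\Phi\ge f^\star$ on the open simplex, and $\Phi=f(0)$ at the start. So $\Phi$ can fall by at most $\Delta$. Also $\tau\le\sqrt n$ and $Q\ge4n$.

In the notation of Lemma~\ref{lem:scaled}(b), a random step has $\|y\|=\tau\eta/(2\sqrt n)$ and a greedy step has $\|y\|\le\eta/3$. Both are at most $\sqrt\beta/2$, so every iterate is feasible. A random step lowers $\Phi$ by at least $\tau^2\eta^2/(4n)\ge\eta^2/(4\tau)$.

Say that a probe \emph{fails} if it starts an epoch although $\|a(x)\|>2\tau\eta$. Say that a test \emph{fails} if $\|v-a(x)\|_\infty>\eta/4$. Consider a test that does not fail. If it returns, then $\|a(x)\|_\infty\le\eta$, and the gap is at most $\epsilon$ by Lemma~\ref{lem:scaled}(a). Otherwise $a_j/v_j\ge2/3$ and $\|a\|_\infty\le\frac43|v_j|$, and the greedy step satisfies
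\begin{equation}\label{eq:greedy}
\Phi(x)-\Phi(x^+)\ge\frac{\eta^2}6-\frac{\eta^2}9=\frac{\eta^2}{18},\qquad
\|a(x^+)-a(x)\|\le\frac{2\eta}3+\frac{\eta^2}{\sqrt\beta}\le2\eta .
\end{equation}
Up to the first failure there are thus at most $4\tau Q$ random steps and $18Q$ greedy steps. At most $1+18Q/\tau\le19Q/\tau$ epochs start, and at most $23\tau Q$ probes are made. If nothing fails, the algorithm returns after at most
\[
23\tau Q\Lambda+(19Q/\tau)\,3\tau\ell=O(\tau\Lambda Q)
\]
passes. Since $Q=\max\{4n\Delta/\epsilon,\,16L\Delta/\epsilon^2\}$, this is the stated count.

It remains to bound the probability of a first failure. The Paley--Zygmund inequality and $\EX\ip a\zeta^4\le3\|a\|^4$ give $\Pr(|\ip a\zeta|\ge\|a\|/2)\ge3/16$. So a probe fails with conditional probability at most $(13/16)^\Lambda\le e^{-\Lambda/5}$.

Within an epoch, $v-a(x)$ is a sum as in Lemma~\ref{lem:noise} with at most $2\tau\ell$ terms. Until a failure occurs, each term has $\|p_i\|\le2\eta/\ell$, by the outcome of the probe and \eqref{eq:greedy}. Replace all $p_i$ after a failure by zero, and pad the sum with zeros to length $2\tau\ell$. Lemma~\ref{lem:noise}(b) with $t=\eta/4$ shows that a given test is the first failure with probability at most $2n\,e^{-\ell/(1024\tau)}=2ne^{-\Lambda}$. The total failure probability is at most
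\[
23\tau Q\,e^{-\Lambda/5}+38nQ\,e^{-\Lambda}\le61nQ\,e^{-\Lambda/5}\le\delta.\qedhere
\]
\end{proof}

\end{document}
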